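\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of an Upper Bound on the Price of Selfish
Stackelberg Leadership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
\noindent We consider two selfish players who route splittable flow
over links whose latencies are affine, with non-negative coefficients.
One player commits to a routing and the other then replies. For
parallel links, Goldberg and Polpinit bounded the resulting social
cost by $1.322$ times that of the Nash equilibrium.

We give a short proof of their theorem, using one inequality for each
player and no case analysis. It bounds the social cost by $5/4$ times
the optimum, and does so in every network. For parallel links, the
same two inequalities give $9/8$.
\end{abstract}

\section{Introduction}

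Suppose that two carriers share a congested network, and that one of
them can fix its routes before the other. The first carrier knows that
if it loads a link heavily, its rival will withdraw some traffic from
that link. It therefore discounts the congestion that it causes, and
the total delay may be larger than if both had moved at once. Goldberg
and Polpinit~\cite{GP} call the ratio of these two total delays the
\emph{price of selfish Stackelberg leadership} (SSL).

The obstacle to bounding this price is that the leader's problem need
not be convex, since the set of links used by the follower depends on
what the leader does. We avoid it by never computing a strategy for
either player. With affine latencies, the follower's optimality
conditions limit how far he can react to a small move by the leader.
Hence the leader satisfies the usual Nash condition up to a quadratic
error term, and it only remains to complete squares.

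\subsection{Summary of results}

All our results concern two players with splittable flow, and affine
latencies with non-negative coefficients. The main theorem
of~\cite{GP} states that on parallel links the price of SSL is at most
$1.322$. Theorem~\ref{thm:main} proves this with the constant $5/4$.
As in~\cite{GP}, the comparison is in fact with the social optimum.
The proof allows constant latencies and any tie-breaking by the
follower. It also allows any network, with private links and with a
different source and destination for each player. So for two players
and affine latencies, general networks cannot have a price that grows
with their size, a possibility raised in~\cite[Section~3]{GP}.

We add two supplements for parallel links. Theorem~\ref{thm:parallel}
lowers the upper bound to $9/8$, and a two-link example raises the
lower bound of~\cite{GP} from $93/88\approx 1.057$ to $245/229>1.069$.

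\subsection{Related work}

The closest work is~\cite{GP}; the problem is also treated in
Polpinit's thesis~\cite{P}. The proof in~\cite{GP} obtains $4/3$ from
the structure of optimal flows on parallel links and an explicit
strategy for each player. It reaches $1.322$ by means of a further
strategy for the leader, a dichotomy on the spread of the optimal
latencies, and a numerical case analysis. We use none of these steps.
Roughgarden~\cite{R} studies a leader who aims to minimise the social
cost, and Correa and Stier-Moses~\cite{CSM} bound the inefficiency
when a leader with price-taking followers uses a heuristic strategy.

Adding the players' variational inequalities and estimating the sum
link by link is a standard method for simultaneous play. We take it
from Cominetti, Correa and Stier-Moses~\cite{CCSM}; see also
Harks~\cite{H} and the local smoothness framework of Roughgarden and
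Schoppmann~\cite{RS}. Inequality~(\ref{eq:reaction}) below, and its
proof, are a form of the classical fact that projection onto a convex
set is firmly non-expansive. What we add is Lemma~\ref{lem:leader},
which uses that fact to make the method apply to a leader.

Our constants $5/4$ and $9/8$ coincide with the affine bounds
of~\cite{CCSM} for \emph{three} simultaneous players, in the general
and the symmetric case respectively. In this sense the leader counts
as two players. A connection between leadership and splitting a player
appears in Wan~\cite{W}, who shows for a class of two-link games that
a player can match a leader's cost by dividing his flow among
independent agents.

\subsection{Model, Notation and Terminology}

There are $n$ links, and link $j$ has latency $\ell_j(z)=a_jz+b_j$
under load $z$, where $a_j,b_j\geq 0$. Player~1 (the leader) chooses a
vector of link loads $x\in X$, and player~2 (the follower) chooses
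$y\in Y$. We assume only that $X$ and $Y$ are non-empty compact convex
subsets of $\mathbb{R}^n_{\geq 0}$. This covers any network in which
each player splits a fixed amount of flow among finitely many paths.
The case of \emph{parallel links}, with amounts $\alpha$ and $\beta$, is
\[
X=\{x\geq 0:\textstyle\sum_j x_j=\alpha\},\qquad
Y=\{y\geq 0:\textstyle\sum_j y_j=\beta\}.
\]
For the total flow $f=x+y$, let $\ell(f)$ be the vector of latencies
$\ell_j(f_j)$. The players' costs are $\ell(f)\cdot x$ and
$\ell(f)\cdot y$, and the \emph{social cost} is $C(f)=\ell(f)\cdot f$.
Its minimum over all strategy pairs is denoted $C_{SE}$, as
in~\cite{GP}. In a \emph{Nash equilibrium}, each strategy is a best
(cost-minimising) reply to the other.

\begin{definition}\label{def:ssl}
A pair $(x,y)$ is an \emph{SSL solution} if there is a rule $R$,
assigning to each $x'\in X$ a best reply $R(x')$ of player~2, such that
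$y=R(x)$ and $x$ minimises $\ell(x'+R(x'))\cdot x'$ over $x'\in X$. The
\emph{price of SSL} is the worst social cost of an SSL solution,
divided by the social cost at Nash equilibrium.
\end{definition}

Every Nash equilibrium costs at least $C_{SE}$, so for an upper bound
on the price it suffices to compare SSL solutions with $C_{SE}$.

Write $\ip{p}{q}=\sum_j a_jp_jq_j$ and $\|p\|^2=\ip{p}{p}\geq 0$. For
any flows $f,g\geq 0$ and any vector $p$, the form of the latencies gives
\begin{equation}\label{eq:affine}
\ell(f)\cdot p=\ell(g)\cdot p+\ip{f-g}{p}
\qquad\text{and}\qquad \|f\|^2\leq C(f).
\end{equation}
We also use the following inequality for real numbers, whose two sides
differ by $(p-2q)^2/6$:
\begin{equation}\label{eq:third}
\tfrac12p^2+q^2\geq\tfrac13(p+q)^2.
\end{equation}

\section{Bounds on the Price of Selfish Stackelberg Leadership}

Section~\ref{sec:lower} gives an example. Section~\ref{sec:players}
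derives an inequality for each player, and Section~\ref{sec:main} adds
them; these two sections are the whole proof of the theorem
of~\cite{GP}. Section~\ref{sec:parallel} sharpens the constant for
parallel links.

\subsection{Lower Bound on Two Parallel Links}
\label{sec:lower}

Let $\ell_1(z)=z$ and $\ell_2(z)=10$, with $\alpha=5$ and $\beta=3$. If
players~1 and~2 put $s$ and $w$ on link~1, their costs are
$50-s(10-s-w)$ and $30-w(10-s-w)$. Their best replies are
$s=(10-w)/2$ and $w=\min\{3,(10-s)/2\}$. The only Nash equilibrium is
therefore $s=7/2$, $w=3$, with social cost $229/4$.

As leader, player~1 pays $50-s(7-s)\geq 50-49/4$ if $s\leq 4$. If
$4\leq s\leq 5$ he pays $50-s(10-s)/2$, which takes its least value
$50-50/4$ at $s=5$. So the SSL solution is $s=5$, $w=5/2$, with social
cost $245/4$, and the price of SSL is $245/229$. Here $C_{SE}=55$, so
the ratio to the optimum is $49/44$.

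Up to scaling, this is the network of~\cite{GP} with different amounts
of flow. The value $93/88$ is described there as the maximum for two
links, but that calculation sets both players' derivatives to zero. It
does not cover our example, where player~2's Nash strategy is an
endpoint with non-zero derivative.

\subsection{Properties of the Follower and the Leader}
\label{sec:players}

\begin{lemma}\label{lem:follower}
If $y$ is a best reply to $x$, then for every $v\in Y$,
\[
\ell(x+y)\cdot(y-v)\leq\ip{y}{v-y}.
\]
\end{lemma}

\begin{proof}
The derivative of player~2's cost at $y$ in the feasible direction
$v-y$ is $\ell(x+y)\cdot(v-y)+\ip{y}{v-y}$, and it cannot be
negative.\qed
\end{proof}

The leader satisfies the same inequality with one extra term.

\begin{lemma}\label{lem:leader}
Let $(x,y)$ be an SSL solution and $f=x+y$. For every $u\in X$ and $t>0$,
\[
\ell(f)\cdot(x-u)\leq\ip{x}{u-x}+\tfrac{1}{8t}\|x-t(u-x)\|^2.
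\]
\end{lemma}

\begin{proof}
Put $d=u-x$ and $x'=x+\epsilon d\in X$, where $0<\epsilon\leq 1$. Write
the reply $R(x')$ as $y'=y+\epsilon e$, where $e$ may depend on
$\epsilon$, and let $f'=x'+y'=f+\epsilon(d+e)$.

Apply Lemma~\ref{lem:follower} to $(x,y)$ with $v=y'$, and to $(x',y')$
with $v=y$. This gives $-\ell(f)\cdot e\leq\ip{y}{e}$ and
$\ell(f')\cdot e\leq-\ip{y'}{e}$. By~(\ref{eq:affine}) their sum is
$\epsilon\ip{d+e}{e}\leq-\epsilon\|e\|^2$, that is,
\begin{equation}\label{eq:reaction}
\ip{d}{e}+2\|e\|^2\leq 0.
\end{equation}
Using~(\ref{eq:reaction}) and then $\|x'-td-4te\|^2\geq 0$, we get
\[
\ip{x'}{e}\leq\ip{x'-td}{e}-2t\|e\|^2\leq\tfrac{1}{8t}\|x'-td\|^2.
\]
The leader does not gain by moving to $x'$, so
\begin{align*}
0\leq\frac{\ell(f')\cdot x'-\ell(f)\cdot x}{\epsilon}
&=\ell(f)\cdot d+\ip{x'}{d}+\ip{x'}{e}\\
&\leq\ell(f)\cdot d+\ip{x'}{d}+\tfrac{1}{8t}\|x'-td\|^2.
\end{align*}
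The last expression does not involve $e$. Let $\epsilon\to 0$, so that
$x'\to x$.\qed
\end{proof}

\subsection{Quick Upper Bound of $\frac54$}
\label{sec:main}

\begin{theorem}\label{thm:main}
For two players in any network with latencies $a_jz+b_j$, where
$a_j,b_j\geq 0$, every SSL solution has social cost at most
$\frac54C_{SE}$. In particular, the price of SSL is at most
$\frac54<1.322$.
\end{theorem}

\begin{proof}
Let $(x,y)$ be an SSL solution and $(u,v)$ a socially optimal pair,
with total flows $f=x+y$ and $g=u+v$. After completing squares,
Lemma~\ref{lem:leader} with $t=1$ and Lemma~\ref{lem:follower} read
\begin{align*}
\ell(f)\cdot(x-u)&\leq\tfrac14\|u\|^2-\tfrac12\|x-\tfrac12u\|^2,\\
\ell(f)\cdot(y-v)&\leq\tfrac14\|v\|^2-\|y-\tfrac12v\|^2.
\end{align*}
Add them, apply~(\ref{eq:third}) on each link, and note that
$\|u\|^2+\|v\|^2\leq\|g\|^2$ because $u,v\geq 0$. This gives
\[
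\ell(f)\cdot(f-g)\leq\tfrac14\|g\|^2-\tfrac13\|f-\tfrac12g\|^2.
\]
Hence, by~(\ref{eq:affine}),
\begin{align*}
C(f)-C(g)&=\ell(f)\cdot(f-g)+\ip{f-g}{g}\\
&\leq-\tfrac13\|f\|^2+\tfrac43\ip{f}{g}-\tfrac56\|g\|^2\\
&=\tfrac15\|f\|^2-\tfrac1{30}\|4f-5g\|^2\;\leq\;\tfrac15C(f).
\end{align*}
Thus $C(f)\leq\frac54C(g)=\frac54C_{SE}$.\qed
\end{proof}

\subsection{An Upper Bound of $\frac98$ for Parallel Links}
\label{sec:parallel}

On parallel links we can choose how to divide the optimal flow between
the players, and a good choice improves the constant.

\begin{theorem}\label{thm:parallel}
For two players on parallel links with latencies $a_jz+b_j$, where
$a_j,b_j\geq 0$, every SSL solution has social cost at most
$\frac98C_{SE}$. In particular, the price of SSL is at most $\frac98$.
\end{theorem}

\begin{proof}
Let $(x,y)$ be an SSL solution, let $f=x+y$, and let $g$ be an optimal
total flow. From each link with $f_j>g_j$, remove the fraction
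$r_j=1-g_j/f_j$ of each player's flow. Since $\sum_jf_j=\sum_jg_j$, the
removed flow is exactly enough to fill every other link up to $g_j$.
Doing so in any way yields strategies $u=x+d\in X$ and $v=y+h\in Y$
with $u+v=g$.

As before, $C(f)-C(g)=\ell(f)\cdot(f-g)+\ip{f-g}{g}$. So
Lemma~\ref{lem:leader} with $t=3$ and Lemma~\ref{lem:follower} give
$C(f)-C(g)\leq\sum_ja_jE_j$, where
\[
E_j=(x_j-g_j)d_j+(y_j-g_j)h_j+\tfrac1{24}(x_j-3d_j)^2.
\]
We claim that $E_j\leq\frac19f_j^2$ for every $j$. If $f_j\leq g_j$,
then $d_j,h_j\geq 0$, $g_j-x_j\geq d_j$ and $g_j\geq y_j$, so
\[
E_j\leq-d_j^2+\tfrac1{24}(x_j^2+9d_j^2)\leq\tfrac19f_j^2.
\]
If $f_j>g_j$, write $r=r_j$. Then $d_j=-rx_j$, $h_j=-ry_j$ and
$g_j=(1-r)f_j$. Using $(1+3r)^2=12r+(1-3r)^2$, and
then~(\ref{eq:third}) and $x_j\leq f_j$, we obtain
\begin{align*}
E_j&=r(1-r)f_j^2-r\bigl(\tfrac12x_j^2+y_j^2\bigr)
      +\tfrac1{24}(1-3r)^2x_j^2\\
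&\leq\bigl(r(1-r)-\tfrac13r+\tfrac19(1-3r)^2\bigr)f_j^2
 =\tfrac19f_j^2.
\end{align*}
This proves the claim. Therefore
$C(f)-C(g)\leq\frac19\|f\|^2\leq\frac19C(f)$, that is,
$C(f)\leq\frac98C_{SE}$.\qed
\end{proof}

\section{Conclusions}

For two players with affine latencies, first-order conditions suffice
to bound the price of SSL by $5/4$ in every network. On parallel links
the worst-case price lies in $[245/229,\,9/8]$. The worst-case ratio to
the optimum there lies in $[49/44,\,9/8]\subset[1.113,\,1.125]$, so any
substantially better bound on the price must use the Nash equilibrium
itself rather than $C_{SE}$. We have not determined the exact
constants, either for parallel links or for general networks.

\end{document}
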